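# A short proof of polynomial solvability for concave cost flows in grids with a fixed number of echelons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed, He, Li and Nemhauser proved that the minimum concave cost flow problem on a grid with forward and downward arcs is solvable in polynomial time when the number of echelons is fixed, the sources lie in one echelon, the sinks lie in one echelon, and the capacities take a fixed number of values. We give a short, self-contained proof. A telescoping sum expresses a flow through an array of cumulative shipments. A perturbation then shows that, at an extreme flow, every entry of this array is tied to the border by tight constraints. No spanning trees, cuts or theorems on planar graphs are needed. One further exchange step gives their theorem on uncapacitated grids with a fixed number of echelons, one echelon of sources and arbitrary sinks.

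## 1 Introduction

This paper concerns the minimum concave cost flow problem on a grid (CFG). Write $[n]=\{1,\dots,n\}$. The grid has a node $v_{l,t}$ for each *echelon* $l\in[L]$ and *period* $t\in[T]$. Its arc set $A$ consists of the *forward* arcs $(v_{l,t},v_{l,t+1})$ and the *downward* arcs $(v_{l,t},v_{l+1,t})$. Node $v_{l,t}$ has a real supply $b_{l,t}$, and is a *source* if $b_{l,t}>0$ and a *sink* if $b_{l,t}<0$. Arc $a$ has a capacity $U_a\in[0,\infty]$ and a concave cost $c_a$, given by a value oracle. With $\delta^+(v)$ and $\delta^-(v)$ denoting the arcs that leave and enter $v$, the problem is

$$
\min\sum_{a\in A}c_a(x_a)\quad\text{s.t.}\quad
\sum_{a\in\delta^+(v_{l,t})}x_a-\sum_{a\in\delta^-(v_{l,t})}x_a=b_{l,t}\ \ \forall\, l,t,\qquad 0\le x_a\le U_a\ \ \forall\, a. \tag{1}
$$

As in [1], instances are assumed feasible. Running time counts arithmetic operations, comparisons and oracle queries.

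The main theorem of Ahmed, He, Li and Nemhauser [1, Theorem 3.1] says that CFG is polynomially solvable for fixed $L$, one echelon of sources, one echelon of sinks and a fixed number of capacity values. We give a simpler proof of it, which also yields the other two polynomial cases in [1]. Table 1 compares the resulting running times with those stated in the later version [2] of that paper. Part of the difference comes only from tighter counting, and we have not optimized the exponents.

**Table 1: Running times for fixed $L\ge2$ and fixed $k$**

| Case | Bound in [2] | This paper |
|---|---|---|
| Sources and sinks within two echelons, at most $k$ finite capacity values | $O(T^{4(k+1)(L-1)+1})$ | $O(T^{2(k+1)(L-1)+1})$ |
| $L=2$, at most $k$ finite capacity values on downward arcs, arbitrary capacities on forward arcs | $O(T^{4k+7})$ | $O(T^{2k+3})$ |
| No capacities, sources in one echelon | $O(T^{8L^2-12L+5})$ | $O(T^{4L^2-10L+7})$ |

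CFG models a serial supply chain, in which downward arcs carry production or shipments and forward arcs carry inventory. Earlier polynomial cases include lot-sizing with constant capacity [3], serial chains with a constant capacity at the production stage [6, 7], and certain uncapacitated grids [5]. Zhao and Zhang [14] treat multi-echelon lot-sizing with intermediate demands. Algorithms designed for such special cases can be much faster than those in Table 1.

Our proof builds on known ideas. For lot-sizing with one production stage, which corresponds to $L=2$, dynamic programming (DP) over candidate levels of cumulative production goes back to Florian and Klein [3] and Kırca [9]. It was recently developed further by Mehiri, Absi and Suzanne [10]. The closest argument we know is that of Papadopoulos [13, Theorem 3.2], for a one-stage model with quantity discounts. He shifts a block of cumulative purchases joined by tight constraints, and concludes that each is an "anchor" value plus a multiple of the discount threshold. Lemma 2.2 and its use in Section 3 are a two-dimensional form of that argument. Our array is an explicit instance of the face potentials used for planar flows by Hassin [4], Khuller, Naor and Klein [8], and Miller and Naor [11]. The exchange in Section 4 resembles the diamond arguments of rewriting theory [12]. What we add is the observation that these coordinates remove almost all of the structural analysis in [1, 2].

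Section 2 sets up the array, the DP and the key lemma. Section 3 proves the main theorem, Section 4 treats the uncapacitated case, and Section 5 concludes.

## 2 The DP in cumulative variables and its complexity

If $L=1$ or $T=1$, the grid is a path and the flow is forced, so let $L,T\ge2$. The grid is acyclic, so the feasible flows form a polytope. Its vertices are the *extreme flows*, and by concavity one of them is optimal.

Let $d_{l,t}$ and $f_{l,t}$ be the flows on the downward and forward arcs leaving $v_{l,t}$. To avoid boundary cases, add *dummy* arcs of zero capacity and zero cost along the four sides, with flows $d_{0,t}=d_{L,t}=f_{l,0}=f_{l,T}=0$. The balance equations become

$$
f_{l,t}+d_{l,t}=f_{l,t-1}+d_{l-1,t}+b_{l,t}. \tag{2}
$$

Put $y_{l,t}=\sum_{s=1}^t d_{l,s}$ and $B_{l,t}=\sum_{s=1}^t b_{l,s}$. From this definition, and by summing (2) over the first $t$ periods, we get

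$$
d_{l,t}=y_{l,t}-y_{l,t-1},\qquad f_{l,t}=y_{l-1,t}-y_{l,t}+B_{l,t}. \tag{3}
$$

View $y$ as an array with *cells* $(l,t)$, where $0\le l\le L$ and $0\le t\le T$. The first and last rows and columns form the *border*, and the other cells are *interior*. The border entries do not depend on the flow:

$$
y_{0,t}=y_{L,t}=y_{l,0}=0,\qquad y_{l,T}=B_{1,T}+\dots+B_{l,T}. \tag{4}
$$

Conversely, for any array with border (4), the flows defined by (3) satisfy (2) and vanish on the dummy arcs. So (3) is an affine bijection between these arrays and the solutions of the balance equations.

Given a finite list $Y$ of numbers, consider the following DP.

1. **Stages.** These are $t=0,1,\dots,T$.
2. **States.** A state at stage $t$ is a choice of column $t$ of the array, with border entries given by (4) and interior entries from $Y$. Stages $0$ and $T$ have one state each.
3. **Transitions.** States at stages $t-1$ and $t$ determine, by (3), the flows on all arcs leaving the nodes of period $t$. The transition is allowed if these flows satisfy $0\le x_a\le U_a$.
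4. **Costs.** An allowed transition costs the sum of $c_a(x_a)$ over these arcs.

**Proposition 2.1.** *Given a list $Y$ that contains every interior entry of the array of every extreme flow, CFG can be solved in $O(LT|Y|^{2L-2})$ time.*

*Proof.* Every path of allowed transitions from stage $0$ to stage $T$ gives a feasible flow of the same cost, and every extreme flow arises in this way. So a shortest path gives an optimal flow. There are at most $|Y|^{L-1}$ states per stage, hence at most $T|Y|^{2L-2}$ transitions, and each is evaluated in $O(L)$ time. ∎

It remains to find a short list $Y$. The DP in [1, 2] also proceeds period by period, but its states are arc flows. To list their values, those papers extend the arcs strictly between their bounds to a spanning tree and express an arc flow through a fundamental cut. They then control the cut with a lemma on crossing paths, derived in [1] from Wagner's theorem. In cumulative variables the lemma below is enough.

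We say that an arc *links* the two cells in its equation (3); see Figure 1. It is *tight* if its flow equals $0$ or its capacity. A *chain* is a sequence of cells, ending on the border, in which consecutive cells are linked by tight arcs.

```
     (l-1,t-1)         |          (l-1,t)
                       | d[l-1,t]
                       v
  --- f[l,t-1] --->  v[l,t]  --- f[l,t] --->
                       |
                       | d[l,t]
     (l,t-1)           v          (l,t)
```

*Figure 1: The four cells around a node. Each arc links the cells on its two sides.*

**Lemma 2.2.** *In an extreme flow, every interior cell is the start of a chain.*

*Proof.* Let $S$ be the set of cells reachable from the given cell through tight arcs, and suppose that $S$ contains no border cell. Add $\varepsilon$ to all entries in $S$. This preserves (4). By (3), the flow on an arc changes only if the arc links a cell in $S$ to a cell outside $S$, and no such arc is tight. So the new flow is feasible for all small $\varepsilon$ of either sign. The original flow is then the midpoint of two distinct feasible flows, a contradiction. ∎

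A shortest chain from an interior cell repeats no cell and meets the border only at its end. Its last step uses an arc that links an interior cell to a border cell. We call such arcs *outer*: they are the forward arcs of echelons $1$ and $L$ and the downward arcs of periods $1$ and $T$. The earlier steps use *inner* arcs, which link two interior cells.

Setting the flow on an outer arc to $0$, or to its capacity if finite, determines the entry of its interior cell by (3) and (4). Let $R$ list the numbers so obtained. Then $|R|\le4(L+T)$, and *the last interior cell of every shortest chain has its entry in $R$*.

## 3 CFG with capacities

The following statement contains the main theorem of [1]. As in [2], each of the two echelons may hold both sources and sinks.

**Theorem 3.1.** *Fix $L$ and $k$. If all sources and sinks lie within two echelons and the finite capacities take at most $k$ values, then CFG can be solved in $O(T^{2(k+1)(L-1)+1})$ time.*

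*Proof.* The grid is acyclic, so every arc with positive flow lies on a directed path from a source to a sink. We may therefore delete the echelons above the upper of the two given echelons and below the lower one. After this, $B_{l,t}=0$ for $1<l<L$.

Let $C_1,\dots,C_k$ include all finite capacities of inner arcs. By (3), the flow on an inner arc is now just the difference of the two entries it links. So entries linked by a tight inner arc differ by $0$ or by some $\pm C_i$.

Take an extreme flow and an interior cell. By Lemma 2.2 there is a shortest chain from this cell. It reaches an entry in $R$ after fewer than $LT$ steps across tight inner arcs. Hence the entry of the starting cell lies in

$$
Y=\Big\{\,r+\sum_{i=1}^k n_iC_i\ :\ r\in R,\ \ n_i\in\mathbb Z,\ \ |n_i|\le LT\,\Big\}.
$$

This list can be written down directly and has at most $4(L+T)(2LT+1)^k=O(T^{k+1})$ members. Apply Proposition 2.1. ∎

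The proof places no condition on the capacities of outer arcs. This gives the next result, whose case $L=2$ contains [1, Proposition 3.2].

**Corollary 3.2.** *Fix $L\ge2$ and $k$. Suppose that all sources and sinks lie in echelons $1$ and $L$, and that the inner arcs have at most $k$ finite capacity values. Then the bound of Theorem 3.1 holds for arbitrary capacities on the outer arcs. In particular, CFG with $L=2$ and at most $k$ finite capacity values on downward arcs can be solved in $O(T^{2k+3})$ time.*

*Proof.* The same list $Y$ applies. When $L=2$, every forward arc is outer. ∎

## 4 Uncapacitated CFG

Now suppose that $U_a=\infty$ for all $a\in A$, so that an arc is tight exactly when its flow is zero. We prove [1, Theorem 4.1], in which the sinks may lie anywhere.

**Theorem 4.1.** *Fix $L\ge2$. Uncapacitated CFG with all sources in one echelon, or with all sinks in one echelon, can be solved in $O(T^{4L^2-10L+7})$ time.*

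*Proof.* Reversing the arcs, negating the supplies and turning the grid through $180^\circ$ exchanges sources and sinks. So assume that the sources lie in one echelon. The echelons above it carry no flow and can be deleted, which puts the sources in echelon $1$. Proposition 4.2 below then gives a list of length $O(T^{2L-3})$, and Proposition 2.1 gives the running time $O(T^{(2L-3)(2L-2)+1})$. ∎

**Proposition 4.2.** *In an uncapacitated instance with all sources in echelon $1$, every interior entry of the array of an extreme flow lies in*

$$
Y=\Big\{\,r+\sum_{j=2}^{L-1}\big(B_{j,s_j}-B_{j,t_j}\big)\ :\ r\in R,\ \ s_j,t_j\in\{0,\dots,T-1\}\,\Big\}.
$$

A chain now picks up a term $\pm B_{j,t}$ whenever it changes rows, so we need a chain that does this only a few times. We draw $l$ increasing downward and $t$ increasing to the right, as in Figure 1.

**Lemma 4.3.** *Under the assumptions of Proposition 4.2, in an extreme flow every interior cell has a shortest chain that first moves only down or right, and then only up or left. Either part may be empty.*

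*Proof.* Give cell $(l,t)$ the weight $l+t$. Among the shortest chains from the given cell, which exist by Lemma 2.2, take one of largest total weight.

Suppose that an up or left step is immediately followed by a down or right step, and call the cell between them $(l-1,t-1)$. This cell is interior, so $2\le l\le L$ and $2\le t\le T$. Its two neighbors in the chain are distinct, so they are $(l,t-1)$ and $(l-1,t)$ in some order. Thus $f_{l,t-1}=d_{l-1,t}=0$; see Figure 1. Since $v_{l,t}$ is not a source, (2) gives

$$
f_{l,t}+d_{l,t}=b_{l,t}\le0 .
$$

Hence $f_{l,t}=d_{l,t}=0$, and we can replace $(l-1,t-1)$ by $(l,t)$. The result is a chain of the same length and larger weight, a contradiction. ∎

*Proof of Proposition 4.2.* Follow the chain of Lemma 4.3 to its last interior cell, whose entry is some $r\in R$. By (3), horizontal steps do not change the entry. A vertical step between interior cells joins $(j-1,t)$ and $(j,t)$ for some $2\le j\le L-1$, and then $y_{j,t}=y_{j-1,t}+B_{j,t}$.

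For each $j$, the chain takes such a step at most once downward, say in column $t_j$, and at most once upward, say in column $s_j$. If a step does not occur, set its index to $0$, noting that $B_{j,0}=0$. The starting entry is then $r+\sum_{j=2}^{L-1}(B_{j,s_j}-B_{j,t_j})$. ∎

The single exchange in Lemma 4.3 takes the place of the specially grown spanning tree, the three types of nodes and Claims 4.4–4.7 in [1].

## 5 Conclusions

All three polynomial cases of [1] follow from one fact: at an extreme flow, every cumulative shipment is joined to the border by a chain of tight arcs. If the intermediate echelons have no supplies or demands, the steps before the last add only signed capacities. If there are no capacities and the sources lie in the first echelon, the chain can be chosen to cross each echelon at most twice.

We have not revisited the hardness results of [1] or its closing remark on backward arcs. Our running times are exponential in $L$, so they do not settle the question raised there about the capacitated problem with $L$ part of the input.
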